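# FedAVC: Anchored Virtual Compensation and the Exact Price of Client Silence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Virtual dual updates aim to make federated learning with $M$ of $N$ clients per round as fast as with full participation. We determine when this is possible. For $L$-smooth, $\rho$-weakly convex client losses with arbitrary heterogeneity and initial gap $\Delta$, the optimal number of rounds to reach a small gradient norm $\epsilon$ is

$$\Theta\Big(\sqrt{\rho L}\,\Big(1+\frac{\sqrt N}{M}\Big)\frac{\Delta}{\epsilon^2}\Big)$$

for all $0<\rho\le L$, $N\ge2$ and $1\le M\le N$. A new compensation method, FedAVC, attains this rate under uniform sampling. The lower bound covers randomized methods with any finite number of local steps or exact proximal solves. Both bounds improve earlier ones by polynomial factors, including for ordinary finite sums ($M=1$).

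## 1. Introduction

Federated primal-dual methods keep one dual variable per client. Under partial participation, this variable is typically $N/M$ rounds old. The resulting error, called dual drift, appears as a factor $N/M$ in the nonconvex rate of FedDyn [3].

A-FedPD [2] responds by updating the duals of absent clients on the server. FedCVC [1] lets a returning client enlarge its dual step according to its silence, which preserves FedAvg's communication cost. Both report rates without the factor $N/M$.

We ask how much of the cost of silence *any* compensation mechanism can remove. Our contributions are as follows.

- **An optimal method.** FedAVC virtually resets all duals at a common anchor, and each client carries out its reset when it returns. It attains the rate above with two vectors per message. With one vector per message, as in FedAvg, $\sqrt N$ becomes $\sqrt{N\log N}$ (Theorem 1).
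- **A matching lower bound.** Client selection, local computation and compensation cannot improve this rate (Theorem 2).
- **A participation threshold.** At every level of nonconvexity, the full-participation rate is attainable if and only if $M=\Omega(\sqrt N)$.

## 2. Related Work

Complexities below are coefficients of $\Delta/\epsilon^2$.

- **Federated methods.** FedDyn has complexity $LN/M$, and SCAFFOLD [5] has $L(N/M)^{2/3}$. Sun and Tao [4] revisit A-FedPD and give a counterexample for $M=1$.
- **Recursive estimators.** PAGE [6] attains $L(1+\sqrt N/M)$. ZeroSARAH [7] obtains the $\sqrt N$ dependence without full gradients.
- **Weakly convex methods.** For $M=1$, RapGrad [8] gives $\tilde O(\sqrt{N\rho L}+N\rho)$. Natasha [9] gives $(N^2\rho^2L)^{1/3}$ when $\rho\ge L/N$.
- **Weakly convex PAGE.** The closest upper bound is due to Condat and Richtárik [11]. They allow a step size of order $1/(L+\sqrt{N\rho L})$, with a guarantee in terms of an initial potential that can greatly exceed $\Delta$. Their bound in terms of $\Delta$ remains $\sqrt NL$, and the method is not accelerated.
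- **Lower bounds.** For $M=1$, Zhou and Gu [12] prove $\min\{\sqrt{N\rho L},L\}$ for linear-span methods. Han et al. [13] treat proximal oracles. Peng et al. [14] settle the serial case $\rho=L$, which yields $\sqrt N\rho$ for our class.

Our inner iteration combines the momentum of Katyusha [10], its loopless form [15], and the SAGA table [16]. Estimator (2) adapts ZeroSARAH, and (3) uses Horvitz–Thompson weighting [17]. The lower bound uses alternating chains [18, 19] and random embeddings with bounded queries [19, 20]. Its main additional device is a gate that opens only after a constant fraction of a stage has been discovered.

## 3. Method

### 3.1. Preliminaries

Let $f=\frac1N\sum_i f_i$ on $\mathbb R^d$, with $N\ge2$ and $f(0)-\inf f\le\Delta$. Each $f_i$ is differentiable and has *curvature in* $[-\rho,L]$:

$$-\tfrac\rho2\|y-x\|^2\le f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle\le\tfrac L2\|y-x\|^2. \tag{1}$$

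The case $\rho=L$ is the smoothness assumption of [1]. Local gradients are exact. We seek $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$.

Write $p=M/N$ and $\kappa=L/\rho$. Bold symbols stack one vector per client, with $\|\mathbf u\|^2=\frac1N\sum_i\|u_i\|^2$. In particular, $\nabla\mathbf f(x)=(\nabla f_i(x))_i$. The letters $c,C$ denote positive absolute constants.

FedAVC draws an independent uniform $M$-subset in every round. It has two modes, with epoch length

$$m=\Big\lceil800\sqrt\kappa\Big(1+\tfrac{\sqrt N}{M}\Big)\Big\rceil\ \text{(two vectors)},\qquad m=\Big\lceil800\sqrt\kappa\Big(1+\tfrac{\sqrt{N\log(eN)}}{M}\Big)\Big\rceil\ \text{(one vector)}.$$

The one-vector mode uses *Bernoulli sets*, which contain each client independently with probability $1-e^{-mp}$. To obtain one, take the distinct values among $\mathrm{Poisson}(mM)$ independent uniform indices.

A randomly ordered cohort simulates $M$ such indices. After $s$ distinct values, repeat a uniformly chosen one with probability $s/N$, and otherwise take the next cohort member. Thus a Bernoulli set costs at most $m+1$ rounds in expectation.

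### 3.2. Anchored Virtual Compensation

An epoch starts from an anchor $a$ and an estimate $v$ of $\nabla f(a)$. Let $f_i^a=f_i+\rho\|\cdot-a\|^2$. Every dual is virtually reset to $\nabla f_i(a)$, and the server uses $v$ in place of their unknown average.

A client is *primed* once it has been given $a$ for this purpose.

- In the two-vector mode, $a$ accompanies every broadcast. All clients count as primed, and we set $\theta=1$.
- In the one-vector mode, a fresh Bernoulli set is primed beforehand, and $\theta=1-e^{-mp}$.

In both modes, $\theta\ge\frac12\min\{1,mp\}$.

**Algorithm 1** One epoch of FedAVC

**Input:** anchor $a$, vector $v$
**Parameter:** $\tau=12/m$, $\eta=\tau/\rho$, $q=p\theta/2$, $\gamma=180\tau\eta L/(M\theta)$
**Output:** $a^+=\frac1m\sum_{t<m}y_t$

Set $y_0=z_0=b_0=a$ and $\lambda=v$. Virtually set $\lambda_i=\nabla f_i(a)$ for all $i$. For $t=0,\dots,m-1$:

1. Set $x_t=\tau z_t+\gamma b_t+(1-\tau-\gamma)y_t$ and sample a cohort $C^t$.
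2. Each primed $i\in C^t$ receives $x_t$. On its first selection in this loop, it carries out its reset and uses $\chi_i=1/\theta$. On later selections, $\chi_i=1$. It computes $r_i=\nabla f_i^a(x_t)-\lambda_i$ and sets $\lambda_i\leftarrow\lambda_i+r_i$.
3. Each unprimed $i\in C^t$ receives $a$ instead, carries out its reset, and is primed from the next round on.
4. Summing over the clients of step 2, set $g_t=\lambda+\frac1M\sum_i\chi_ir_i$ and then $\lambda\leftarrow\lambda+\frac1N\sum_i r_i$.
5. Set $z_{t+1}=z_t-\eta g_t$ and $y_{t+1}=x_t-\tau\eta g_t$.
6. Independently, set $b_{t+1}=y_t$ with probability $q$ and $b_{t+1}=b_t$ otherwise.

### 3.3. Client Silence Table

FedAVC starts at $a_0=0$ and waits until every client has reported, so $v_0=\nabla f(a_0)$. Epoch $k$ maps $(a_k,v_k)$ to $a_{k+1}$. It remains to define $v_k$ for $k\ge1$. Write $g_i^k=\nabla f_i(a_k)$.

**Two-vector mode.** Client $i$ stores $\nu_i$, initially $g_i^0$. Broadcast $(a_{k-1},a_k)$ for $m$ rounds, and let $S$ be the set of clients reached. With $Q=(1-p)^m$ and $P=1-Q$, set

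$$v_k=Qv_{k-1}+\frac PN\sum_i\nu_i+\frac1{NP}\sum_{i\in S}\big(g_i^k-Qg_i^{k-1}-P\nu_i\big). \tag{2}$$

Then set $\nu_i\leftarrow g_i^k$ for $i\in S$. Each client in $S$ uploads its summand and the change in $\nu_i$.

**One-vector mode.** Let $Q=e^{-mp}$ and $P=1-Q$. Collect $g_i^k$ from two independent Bernoulli sets, called *probes* and *seals*. Epoch $0$ counts as a probe of every client. A sealed gradient is not used before that client's next probe.

The silence table records the probe epochs and the seal indicators $\xi_{is}$. Put $\omega_n=Q^n/(1-Q^n)$ and $\beta_n=\omega_n-\omega_{n+1}$. If $l_i$ is the last probe of client $i$ up to epoch $k$, set

$$v_k=\frac1N\sum_i\Big[g_i^{l_i}+\sum_{(r,u)}\Big(\omega_{k-r}(g_i^u-g_i^r)+\sum_{r<s<u}\frac{\xi_{is}}P\beta_{k-s}(g_i^u-g_i^s)\Big)\Big]. \tag{3}$$

Here $(r,u)$ ranges over consecutive probes of client $i$ with $u\le k$. In this mode the server keeps all records. A client only receives one point and returns its gradient there.

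**Output.** Run $I=\lceil576\rho\Delta/\epsilon^2\rceil$ epochs and draw $k$ uniformly from $\{0,\dots,I-1\}$. Starting from $a'=a_k$, repeat the following $\lceil\log_4\kappa\rceil$ times:

1. Wait until every client has reported its gradient at $a'$.
2. Replace $a'$ by the output of Algorithm 1 on $\big(a',\nabla f(a')+2\rho(a'-a_k)\big)$, with $\theta=1$.

Return $\hat x=a'$.

## 4. Proofs

### 4.1. Optimization

We first show that an epoch makes constant relative progress, even when it is too short to reach most clients. We then bound the error of $v_k$.

**Lemma 1.** *Let $\Phi(x)=f(x)+\langle v-\nabla f(a),x-a\rangle+\rho\|x-a\|^2$. Let $u$ be its minimizer and $\Phi_0=\Phi-\Phi(u)$. Then Algorithm 1 satisfies $\mathbb E\Phi_0(a^+)\le\frac14\Phi_0(a)$. Moreover, for every $y$,*

$$\|\nabla\mathbf f(y)-\nabla\mathbf f(u)\|^2\le28L\,\Phi_0(y). \tag{4}$$

*Proof.* Let $\mathbf h=(\nabla f_i^a)_i$ and $D(y,x)=\Phi(y)-\Phi(x)-\langle\nabla\Phi(x),y-x\rangle$. Each $f_i^a$ has curvature in $[\rho,3L]$. Averaging the standard inequalities for smooth convex functions gives

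$$\|\mathbf h(y)-\mathbf h(x)\|^2\le6L\,D(y,x),\qquad \tfrac\rho2\|y-x\|^2\le D(y,x). \tag{5}$$

Since $D(y,u)=\Phi_0(y)$, the left side of (4) is at most $(12L+16\rho)\Phi_0(y)$. This proves (4).

*Variance.* Let $\mathbb E_t$ condition on the preceding rounds of the loop, including the priming status only of clients already selected. The other statuses remain independent Bernoulli variables with mean $\theta$.

Set $\chi_i=0$ for unprimed clients, so each weight has conditional mean one. Throughout the epoch, $\lambda-\frac1N\sum_i\lambda_i=v-\nabla f(a)$. Therefore

$$\mathbb E_tg_t=\nabla\Phi(x_t),\qquad V_t:=\mathbb E_t\|g_t-\nabla\Phi(x_t)\|^2\le\frac{\|\mathbf h(x_t)-\boldsymbol\lambda_t\|^2}{M\theta}.$$

Here cohort sampling contributes the coefficient $1/M$, and the weights contribute $(1/\theta-1)/M$.

Put $\mathcal D_t=D(b_t,x_t)+D(y_t,x_t)$ and $W_t=\|\boldsymbol\lambda_t-\mathbf h(b_t)\|^2$. The virtual reset gives $W_0=0$. Each $\lambda_i$ is replaced by $h_i(x_t)$ with conditional probability in $[2q,p]$. Hence

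$$\begin{aligned}
\mathbb E_tW_{t+1}&\overset{(a)}\le(1+q)\,\mathbb E_t\|\boldsymbol\lambda_{t+1}-\mathbf h(b_t)\|^2+2q\|\mathbf h(b_t)-\mathbf h(y_t)\|^2\\
&\overset{(b)}\le(1+q)\big[(1-2q)W_t+6pL\mathcal D_t\big]+24qL\mathcal D_t\\
&\le(1-q)W_t+21pL\mathcal D_t,
\end{aligned}$$

where (a) averages over step 6 and (b) uses (5).

Let $n_0=\min\{m,1/q\}$. If $mp\le1$, then $pn_0\le mp\le2\theta$. Otherwise $\theta\ge1/2$ and $pn_0\le2/\theta\le4$. In both cases, $pn_0\le\min\{4,8\theta\}$.

Summing over $t<m$ gives $\sum\mathbb EW_t\le84L\sum\mathbb E\mathcal D_t$. Since $\|\mathbf h(x_t)-\boldsymbol\lambda_t\|^2\le2W_t+12L\mathcal D_t$, we obtain

$$\tau\eta\sum_{t<m}\mathbb EV_t\le\gamma\sum_{t<m}\mathbb E\mathcal D_t. \tag{6}$$

The choice of $m$ also gives

$$\gamma\le\gamma n_0\le\frac{207360\,\kappa N}{m^2M^2}\le\frac13,\qquad \tau\le\frac13,\qquad 3L\tau\eta\le1.$$

*Descent.* Smoothness and $\tau=\rho\eta$ yield

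$$\begin{aligned}
\mathbb E_t\Phi(y_{t+1})&\le\Phi(x_t)-\tfrac{\tau\eta}2\|\nabla\Phi(x_t)\|^2+\tfrac{\tau\eta}2V_t,\\
\tfrac\rho2\mathbb E_t\|z_{t+1}-u\|^2&=\tfrac\rho2\|z_t-u\|^2+\tau\langle\nabla\Phi(x_t),u-z_t\rangle+\tfrac{\tau\eta}2\big(\|\nabla\Phi(x_t)\|^2+V_t\big).
\end{aligned}$$

Add these and substitute

$$\tau(u-z_t)=\tau(u-x_t)+\gamma(b_t-x_t)+(1-\tau-\gamma)(y_t-x_t).$$

Write $\mathcal E_t=\Phi_0(y_t)+\frac\rho2\|z_t-u\|^2$. Because $1-\tau-\gamma\ge\gamma$,

$$\mathbb E_t\mathcal E_{t+1}\le\mathcal E_t-(\tau+\gamma)\Phi_0(y_t)+\gamma\Phi_0(b_t)-\gamma\mathcal D_t+\tau\eta V_t.$$

Step 6 gives $\sum_{t<m}\mathbb E\Phi_0(b_t)\le n_0\Phi_0(a)+\sum_{t<m}\mathbb E\Phi_0(y_t)$. Also $\mathcal E_0\le2\Phi_0(a)$. Summing and using (6),

$$\tau\sum_{t<m}\mathbb E\Phi_0(y_t)\le(2+\gamma n_0)\Phi_0(a)\le3\Phi_0(a).$$

Convexity and $\tau m=12$ finish the proof. □

For the next two lemmas, let $e_k=v_k-\nabla f(a_k)$, $\mathbf d_k=\mathbf g^k-\mathbf g^{k-1}$ and $D_k^2=\mathbb E\|\mathbf d_k\|^2$. We bound the constant $\zeta$ in

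$$\sum_{k<I}\mathbb E\|e_k\|^2\le\zeta\sum_{1\le k<I}D_k^2. \tag{7}$$

**Lemma 2.** *Estimator (2) satisfies (7) with $\zeta=18N/(mM)^2$.*

*Proof.* The indicators of $S$ have variance $PQ$ and a common covariance in $[-PQ,0]$. Their covariance matrix therefore has norm at most $2PQ$.

Let $\mathbf s_k=\mathbf g^k-\boldsymbol\nu$ after the update in epoch $k$, so $\mathbf s_0=0$. The summands in (2) are the entries of $\mathbf d_k+P\mathbf s_{k-1}$. The conditional mean of $e_k$ is $Qe_{k-1}$. Thus

$$\mathbb E\|e_k\|^2\le Q^2\mathbb E\|e_{k-1}\|^2+\frac{2Q}{NP}\mathbb E\|\mathbf d_k+P\mathbf s_{k-1}\|^2,\qquad \mathbb E\|\mathbf s_k\|^2=Q\,\mathbb E\|\mathbf s_{k-1}+\mathbf d_k\|^2.$$

By Minkowski's inequality, the second relation gives

$$\Big(\sum\mathbb E\|\mathbf s_k\|^2\Big)^{1/2}\le\frac{\sqrt Q}{1-\sqrt Q}\Big(\sum D_k^2\Big)^{1/2}\le\frac2P\Big(\sum D_k^2\Big)^{1/2}.$$

Summing the first relation then proves (7) with constant $18Q/(NP^2)$. Finally, $Q\le e^{-mp}$ implies $Q/P^2\le1/(4\sinh^2(mp/2))\le(mp)^{-2}$. □

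**Lemma 3.** *Estimator (3) satisfies (7) with $\zeta=150N\log(eN)/(mM)^2$.*

*Proof.* Put $h=mp\ge1/N$. Let $u_i(j)$ be the first probe of client $i$ at or after epoch $j$. For consecutive probes $r<u\le k$,

$$\omega_{k-r}(g_i^u-g_i^r)+\sum_{r<s<u}\beta_{k-s}(g_i^u-g_i^s)=\sum_{j=r+1}^u\omega_{k-j+1}d_{j,i}.$$

It follows that $e_k=e_k'+e_k''$, where

$$\begin{aligned}
e_k'&=\sum_{j=1}^k\frac1N\sum_i\Big(\frac{\mathbf 1[u_i(j)\le k]}{1-Q^{k-j+1}}-1\Big)d_{j,i},\\
e_k''&=\frac1N\sum_i\sum_{1\le s<k}\Big(\frac{\xi_{is}}P-1\Big)\beta_{k-s}\,\mathbf 1[u_i(s)\le k]\,\big(g_i^{u_i(s)}-g_i^s\big).
\end{aligned}$$

*The probe error.* Fix $j$. The scalar factors in $e_k'$ are independent across clients and independent of $\mathbf d_j$. They have mean zero and variance $\omega_{k-j+1}$. Hence

$$(\mathbb E\|e_k'\|^2)^{1/2}\le N^{-1/2}\sum_j\sqrt{\omega_{k-j+1}}\,D_j.$$

We have $\sum_{n\ge1}\sqrt{\omega_n}\le\int_0^\infty(e^{ht}-1)^{-1/2}dt=\pi/h$. Young's convolution inequality gives

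$$\sum_k\mathbb E\|e_k'\|^2\le\frac{\pi^2}{Nh^2}\sum_jD_j^2.$$

*The seal error.* Condition on all sampled sets and coins other than the seals. The anchors up to $a_u$ depend only on seals with $u_i(s)<u$. The terms of $e_k''$, ordered by $u_i(s)$, are therefore martingale differences.

The event $u_i(s)=u$ requires a probe at epoch $u$. Such a probe has probability $P$ and is independent of $(a_s,a_u)$. Consequently,

$$\mathbb E\|e_k''\|^2\le\frac1N\sum_{s<k}\beta_{k-s}^2\sum_{u=s+1}^k\mathbb E\|\mathbf g^u-\mathbf g^s\|^2\le\frac1N\sum_{s<k}(k-s)^2\beta_{k-s}^2\sum_{j=s+1}^kD_j^2.$$

Summing over $k$ bounds the total by $\frac1N\big(\sum_nn^3\beta_n^2\big)\sum_jD_j^2$.

Convexity of $t\mapsto1/(e^{ht}-1)$ gives $\beta_n\le h/(4\sinh^2(hn/2))$. Use $\sinh t\ge t$ for $n\le N$ and $\sinh t\ge t^2/2$ for $n>N$. This yields

$$\sum_nn^3\beta_n^2\le\sum_{n\le N}\frac1{h^2n}+\sum_{n>N}\frac{256}{h^6n^5}\le\frac{65+\log N}{h^2}.$$

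The claim follows from $\|e_k\|^2\le2\|e_k'\|^2+2\|e_k''\|^2$. □

**Theorem 1.** *Under (1), FedAVC satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$. In the two-vector mode, its expected number of rounds is*

$$O\Big(\sqrt{\rho L}\Big(1+\frac{\sqrt N}M\Big)\frac\Delta{\epsilon^2}+\Big(m+\frac NM\log N\Big)\log(2\kappa)\Big).$$

*In the one-vector mode, the same bound holds with $\sqrt{N\log N}$ in place of $\sqrt N$.*

*Proof.* Let $\Phi_k$ be the function of Lemma 1 in epoch $k$, and let $\Gamma_k=f(a_k)-\min\Phi_k$. Completing the square gives $f\le\Phi_k+\|e_k\|^2/(4\rho)$. Lemma 1 therefore yields

$$\mathbb Ef(a_{k+1})\le\mathbb E\Big[f(a_k)-\tfrac34\Gamma_k+\frac{\|e_k\|^2}{4\rho}\Big],\qquad D_{k+1}^2\le56L\big(1+\tfrac14\big)\mathbb E\Gamma_k=70L\,\mathbb E\Gamma_k.$$

In either mode, $70\kappa\zeta\le1$. By (7) and telescoping,

$$\frac1\rho\sum_{k<I}\mathbb E\|e_k\|^2\le\sum_{k<I}\mathbb E\Gamma_k\le2\Delta.$$

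Let $u_k^*$ minimize $\Phi_k^*=f+\rho\|\cdot-a_k\|^2$, and set $\Gamma_k^*=f(a_k)-\Phi_k^*(u_k^*)$. Since $\frac\rho2\|u_k^*-a_k\|^2\le\Gamma_k^*$,

$$\Gamma_k^*\le\Gamma_k+\|e_k\|\,\|u_k^*-a_k\|\le\Gamma_k+\frac{\|e_k\|^2}\rho+\frac{\Gamma_k^*}2.$$

For the random output index, this gives $\mathbb E\Gamma_k^*\le8\Delta/I$.

In each final call to Algorithm 1, the function $\Phi$ equals $\Phi_k^*$ up to a constant. These calls reduce its expected gap to at most $\Gamma_k^*/\kappa$. Also $\|\nabla f(u_k^*)\|^2=4\rho^2\|u_k^*-a_k\|^2\le8\rho\Gamma_k^*$. By (4),

$$\mathbb E\|\nabla f(\hat x)\|^2\le(16\rho+56L/\kappa)\,\mathbb E\Gamma_k^*\le576\rho\Delta/I\le\epsilon^2.$$

Each epoch costs $O(m)$ expected rounds. Waiting for all clients costs $O(p^{-1}\log N)$ expected rounds and occurs $O(\log(2\kappa))$ times. □

### 4.2. Lower Bound

A *$K$-query protocol* may be randomized and may choose its cohort of at most $M$ clients adaptively. Each selected client sees the full transcript of all earlier rounds. It then makes up to $K$ adaptive queries to its own loss.

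A query returns $(X,f_i(X),\nabla f_i(X))$, where $X$ is either a chosen point or the exact minimizer of

$$f_i(\cdot)-\langle\lambda,\cdot\rangle+\tfrac\alpha2\|\cdot-x\|^2$$

for chosen $\lambda$, $x$ and $\alpha>\rho$. Messages and outputs are unrestricted. This model includes FedDyn, A-FedPD, FedCVC and FedAVC.

**Construction.** Fix $B\in\{1,\lfloor N/2\rfloor\}$ and put $t_0=\frac18\sqrt{B/\kappa}$. Define

$$(A,\ell)=\begin{cases}(t_0,1),&t_0\ge1,\\(1,\lceil1/t_0\rceil),&t_0<1,\end{cases}\qquad n=B\ell,\quad \delta=\frac1{8\ell},\quad \mu=\frac A{192\,\ell n}.$$

These parameters satisfy

$$\min\{A,\ell\}=1,\quad n\ge8,\quad \frac{t_0}2\le\frac A\ell\le t_0,\quad \mu\le\frac{A^2}{\ell n}\le\frac1\kappa. \tag{8}$$

There are $J$ *stages*, each consisting of $B$ *chains* of length $\ell$. The coordinate $x_{j,b,k}$ is position $k$ of chain $b$ in stage $j$.

Fix a smooth nondecreasing $\psi$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Let $H(0)=0$ and $H'(t)=\min\{(t-\delta)_+,A\}$. Define gates and links by

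$$\begin{gathered}
G_0=1,\qquad G_j(x)=\psi\Big(\frac1n\sum_{b,k}\psi(x_{j,b,k})\Big),\\
\Lambda_{j,b,1}=\frac1\ell\big[H(AG_{j-1}-x_{j,b,1})-H(AG_{j-1})\big],\qquad \Lambda_{j,b,k}=H(x_{j,b,k-1}-x_{j,b,k})\quad(k\ge2).
\end{gathered}$$

Form $2B$ disjoint teams of $\lfloor N/(2B)\rfloor$ clients, indexed by a chain $b$ and a parity. For a client in a team, let $\tilde f_i$ be the sum of $\Lambda_{j,b,k}$ over all $j$ and all $k$ of that parity. A leftover client has $\tilde f_i=0$.

Each team is a fraction $w\in[\frac1{3B},\frac1{2B}]$ of the population. Set

$$F(x)=\frac1N\sum_i\tilde f_i(x)+\frac\mu2\|x\|^2=w\sum_{j,b,k}\Lambda_{j,b,k}(x)+\frac\mu2\|x\|^2.$$

**Lemma 4.** *The construction has the following properties.*

1. *Each $\tilde f_i$ is Lipschitz and has curvature in $[-C/\kappa,C]$.*
2. *$F(0)-\inf F\le CJ\mu n$.*
3. *If $G_J(x)<1$, then $\|\nabla F(x)\|\ge c\mu\sqrt n$.*

*Proof.* (1) We have $\|\nabla G_j\|\le C/\sqrt n$ and $\|\nabla^2G_j\|\le C/n$. The function $H$ is convex, $A$-Lipschitz and $1$-smooth. So if $\|\nabla\phi\|\le s_1$ and $\|\nabla^2\phi\|\le s_2$, then $H\circ\phi$ has curvature in $[-As_2,As_2+s_1^2]$.

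Apply this to both terms of $\Lambda_{j,b,1}$. By (8), its curvature lies in $[-C/\kappa,1+C/\kappa]$. It involves only stages $j-1$ and $j$, and a client holds at most one such link for each $j$. Summing over $j$ therefore at most doubles these bounds.

The client's other links are convex, $2$-smooth and supported on disjoint pairs of coordinates. All links are Lipschitz.

(2) We have $F(0)=0$, and links with $k\ge2$ are nonnegative. If $A=1$, each first link is at least $-1/(2\ell)$. If $\ell=1$, each coordinate contributes at least $-wA|x|+\mu x^2/2\ge-24A/B$. In either case, a stage contributes at least $-24A/\ell\ge-C\mu n$.

(3) Let $j$ be the first stage with $G_j<1$, so $G_{j-1}=1$. More than $B/2$ chains of stage $j$ contain a coordinate below $1/2$. Call these chains deficient.

Define a direction $y$, supported on stage $j$, by $y=\min\{1,(1-x)_+\}$ coordinatewise. This is a nonincreasing, $1$-Lipschitz function of each coordinate. Hence every link of stage $j$ has nonpositive derivative along $y$.

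Consider a deficient chain and suppress $j,b$.

- If $x_1\le3/4$, then $y_1\ge1/4$ and $H'(A-x_1)\ge A/8$. Its first link contributes at most $-A/(32\ell)$.
- Otherwise $\ell>1$, so $A=1$. The increments $t_k=(y_k-y_{k-1})_+\le1$ sum to at least $1/4$. Whenever $t_k>0$, we have $x_{k-1}-x_k\ge t_k$. By Cauchy–Schwarz, the links contribute at most $-\sum_k(t_k-\delta)_+^2\le-1/(64\ell)$.

After weighting by $w$, the deficient chains contribute at most $-A/(384\ell)=-\mu n/2$. The quadratic contributes at most $\mu n/4$.

The only remaining contribution comes through the gate of the next stage. It equals $Z\langle\nabla G_j,y\rangle$, where $Z=0$ if $j=J$, and otherwise

$$Z=\frac{wA}\ell\sum_b\big[H'(AG_j-x_{j+1,b,1})-H'(AG_j)\big].$$

Since $0\le\langle\nabla G_j,y\rangle\le C$ and $\|y\|\le\sqrt n$,

$$\mu n/4\le\sqrt n\,\|\nabla F\|+CZ_+. \tag{9}$$

To bound $Z_+$, let $y'$ indicate the negative coordinates of stage $j+1$. The gradient of $G_{j+1}$ vanishes on these coordinates. Every link of that stage has nonpositive derivative along $y'$. Thus

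$$\sqrt n\,\|\nabla F\|\ge-\langle\nabla F,y'\rangle\ge\sum_{b:\,x_{j+1,b,1}<0}\Big[\mu|x_{j+1,b,1}|+\frac w\ell H'(AG_j-x_{j+1,b,1})\Big].$$

Only these chains can contribute positively to $Z$. If $A=1$, each contribution is at most the second term in the bracket. If $\ell=1$, it is at most $wA|x_{j+1,b,1}|\le96\mu|x_{j+1,b,1}|$. Hence $Z_+\le96\sqrt n\,\|\nabla F\|$, and (9) proves the claim. □

**Embedding.** Choose a smooth $\chi$ with $0\le\chi'\le1$ that equals the identity on $[0,1]$ and is constant on $[2,\infty)$. Let $\Pi(X)=R\chi(\|X\|/R)X/\|X\|$, with $\Pi(0)=0$.

This map is $1$-Lipschitz and is the identity on the ball of radius $R$. It satisfies $\|\Pi(X)\|\le\min\{\|X\|,2R\}$, and its derivative is $C/R$-Lipschitz.

For a $d\times Jn$ matrix $U$ with orthonormal columns, set

$$x(X)=U^\top\Pi(X),\qquad f_i(X)=\tilde f_i(x(X))+\tfrac\mu2\|X\|^2. \tag{10}$$

Let $G$ be a common Lipschitz constant of the $\tilde f_i$. Composition with $\Pi$ widens the curvature bounds by at most $CG/R$. Inside the ball, $U^\top\nabla f(X)=\nabla F(x(X))$. Outside it, $\|\nabla f(X)\|\ge\mu R-G$. Everywhere, $f(X)\ge F(x(X))$.

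We can therefore fix $R$, independently of $d$, so that each $f_i$ has curvature in $[-C_1/\kappa,C_1]$ for an absolute constant $C_1$, and

$$f(0)-\inf f\le CJ\mu n,\qquad G_J(x(X))<1\ \Longrightarrow\ \|\nabla f(X)\|\ge c\mu\sqrt n. \tag{11}$$

**Lemma 5.** *Fix $K$, and let $T_0=Jn/(8\min\{M,B\})$. Let $d$ be sufficiently large and $U$ uniformly random. Consider a $K$-query protocol on (10), with penalties $\alpha>C_1/\kappa$. The probability that it outputs a point with $G_J=1$ within $T_0$ rounds is at most $1/4$.*

*Proof.* We define a shadow run with a current stage $j$ and a set $\mathcal K$ of exposed coordinates. Initially $j=1$ and $\mathcal K$ is empty. The set always consists of all earlier stages and a prefix of each chain in stage $j$. These prefixes contain at most $n/8$ coordinates in total.

For a selected client $i$, let $(j,b,k)$ be the first unexposed coordinate of its chain, if there is one. Let $\mathcal K_i=\mathcal K\cup\{(j,b,k)\}$ if the client holds $\Lambda_{j,b,k}$, and $\mathcal K_i=\mathcal K$ otherwise. Answer its queries using (10) with the coordinates of $x(X)$ outside $\mathcal K_i$ set to zero. This masked loss obeys the same curvature bounds.

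After the round, add all the sets $\mathcal K_i$ to $\mathcal K$. If more than $n/8$ coordinates of stage $j$ are now exposed, expose that whole stage and increase $j$. The clients add at most $\min\{M,B\}$ coordinates per round. Hence $j\le J$ through round $T_0$.

Call a queried point *good* if every coordinate outside $\mathcal K_i$ has absolute value below $\delta/2$. For a proximal query, the queried point is the masked minimizer. Near a good point, the true and masked losses agree, for three reasons.

- Hidden coordinates have $\psi=0$, so masking does not change the gates.
- A link with $k\ge2$ held by client $i$ has either both endpoints in $\mathcal K_i$ or neither, because the client holds no two consecutive links. In the second case its argument is below $\delta$, so it vanishes.
- If the client holds a first link whose coordinate is hidden, that link lies in a stage after $j$. The preceding gate is zero, because $n/8+1\le n/4$. This link also vanishes.

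A good masked minimizer is thus stationary for the true subproblem. That subproblem is strongly convex, so the two minimizers coincide. As long as all queried points are good, the true and shadow runs agree. An output that is good with respect to $\mathcal K$ has $G_J=0$.

It remains to bound the probability of a bad point in the shadow run. A point queried by client $i$ is determined by the protocol's randomness and the columns indexed by $\mathcal K_i$. The index of each revealed column is chosen using only columns revealed before it. Conditionally on this information, every other column is uniform on the unit sphere of a subspace of dimension at least $d-Jn$.

Since $\|\Pi(X)\|\le2R$, Chebyshev's inequality bounds the probability of a given violation by $16R^2/(\delta^2(d-Jn))$. The same holds for the output. A union bound over at most $(T_0MK+1)Jn$ pairs gives probability at most $1/4$ for large $d$. □

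**Theorem 2.** *Let $N\ge2$, $1\le M\le N$, $0<\rho\le L$ and $\epsilon^2\le c\rho\Delta$. For every $K$ there is a dimension $d$ with the following property. Any $K$-query protocol that guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ on all problems of Section 3.1 needs, on some such problem, an expected number of rounds at least*

$$c\,\Big(\frac NM+\sqrt{\rho L}\Big(1+\frac{\sqrt N}M\Big)\frac\Delta{\epsilon^2}\Big).$$

*Proof.* The first term follows from a standard one-dimensional example. Draw a client $i^*$ and a sign $\varsigma$ uniformly, and set $f_i(x)=\frac L2x^2-4\epsilon N\varsigma\,\mathbf 1[i=i^*]x$. The initial gap is $8\epsilon^2/L\le\Delta$.

A protocol using at most $N/(16M)$ expected rounds stops before meeting $i^*$ with probability at least $1/2$. On that event its output is independent of $\varsigma$, so its mean squared gradient is at least $16\epsilon^2$. It therefore fails.

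For the remaining terms, replace (10) by $(L/C_1)s^2f_i(X/s)$, which satisfies (1). Choose $s$ so that the gradient bound in (11) becomes $2\epsilon$. The initial gap is then at most $CJ\epsilon^2/(\mu L)$. We may take

$$J=\lfloor c\mu L\Delta/\epsilon^2\rfloor.$$

Suppose $J\ge1$. A protocol using at most $T_0/4$ expected rounds stops within $T_0$ rounds with probability at least $3/4$. By Lemma 5, its output has gradient norm at least $2\epsilon$ with probability at least $1/2$. It therefore fails for some $U$. The required number of rounds is at least

$$\frac{T_0}4\ge\frac{c\,\mu nL\Delta}{\min\{M,B\}\,\epsilon^2}\ge\frac{c\sqrt{B\rho L}}{\min\{M,B\}}\cdot\frac\Delta{\epsilon^2}, \tag{12}$$

where the last step uses (8).

The parameter choices give $\mu L\ge c\min\{\rho,\sqrt{\rho L/B}\}$. For $B=1$, the assumption on $\epsilon$ ensures $J\ge1$. Then (12) gives the term $\sqrt{\rho L}\,\Delta/\epsilon^2$.

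For $B=\lfloor N/2\rfloor$, (12) gives the term $\sqrt{N\rho L}\,\Delta/(M\epsilon^2)$ whenever $J\ge1$. If $J=0$, then $\sqrt{\rho L/N}\,\Delta/\epsilon^2\le C$. In that case the term is $O(N/M)$ and is already covered. Taking the largest of the three bounds proves the theorem. □

### 4.3. Discussion of Optimization Error

| Method or bound | Setting | Coefficient of $\Delta/\epsilon^2$ |
|---|---|---|
| FedDyn [3] | all $M$ | $LN/M$ |
| PAGE [6] | all $M$ | $L(1+\sqrt N/M)$ |
| Proximal point with Katyusha [10] | all $M$, up to logarithms | $\sqrt{\rho L}(1+\sqrt N/M)+\rho N/M$ |
| Natasha [9] | $M=1$, $\rho\ge L/N$ | $(N^2\rho^2L)^{1/3}$ |
| Earlier lower bounds [12, 14] | $M=1$, linear-span methods | $\min\{\sqrt{N\rho L},L\}+\sqrt N\rho$ |
| **Theorems 1 and 2** | **all $M$ and $\rho$** | $\Theta\big(\sqrt{\rho L}(1+\sqrt N/M)\big)$ |

Table 1. Round complexity for small $\epsilon$.

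To see the size of the improvement, take $\rho=L/\sqrt N$. For $M=1$, the earlier bounds in Table 1 leave a gap between $L$ and $N^{1/3}L$, and the answer is $N^{1/4}L$. For $M=\sqrt N$, the upper bound falls from $L$ to $N^{-1/4}L$.

The theorems also settle the goal of [1, 2]. Setting $\rho=L$ in Theorem 2 shows that the rate in Theorem 3 of [1] cannot hold with a participation-independent constant when $M=o(\sqrt N)$. An additive term for the initial dual mismatch does not repair this. The gradients of our instance at the origin stay fixed as $J$, and hence $\Delta$, grows.

For $M\ge\sqrt N$, FedAVC removes the dependence on participation from the leading term. For $M\ge\sqrt{N\log N}$, it does so at FedAvg's communication cost.

Our upper bounds assume exact local gradients, and we do not claim that their $\epsilon$-independent terms are optimal. We also do not determine whether the factor $\sqrt{\log N}$ is necessary in the one-vector mode.
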